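\documentclass[12pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{On arithmetic obstructions to the central limit theorem\\ in total variation for the hierarchical Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathcal D^\alpha$ be the hierarchical Laplacian of order $\alpha\ge1/2$ on $\Q_p$, perturbed by bounded symmetric i.i.d.\ noise. The normalized means of its eigenvalues are known to converge to the normal law in total variation when the noise has a bounded density. We determine the orders for which it suffices to assume that the density of states exists. It fails to suffice exactly when $p^{\alpha-1}>1$ is an algebraic integer whose other conjugates have modulus less than $p^{-1/2}$, and $1/(\alpha-1)$ is not an integer. At each such order, convergence can fail with a $C^m$ density of states, for any finite $m$, and can be arbitrarily slow with a $C^\infty$ one. At every other order we bound the rate in terms of the regularity of the density of states.
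\end{abstract}

\section{Introduction}

Hierarchical Laplacians are operators on ultrametric spaces which have their origin in Dyson's hierarchical model. The basic example is the operator $\mathcal D^\alpha$ of order $\alpha$ on $\Q_p$. Bendikov, Grigor'yan, Molchanov and Samorodnitsky \cite{BGMS} perturbed the coefficients of such operators by i.i.d.\ random variables, whose law we call the \emph{noise}. They showed that for $\alpha\ge1/2$ the arithmetic means of the eigenvalues are asymptotically normal. Assuming a continuous density of states, they also obtained Poisson statistics, for which rates were later given in \cite{BBP}. Bendikov and Cygan \cite{BC} proved that the normal approximation holds in total variation, with an explicit rate, if the noise has a bounded density. They used the Berry--Esseen bounds of \cite{BCG}, which need a density for every summand.

The density of states, however, can exist even when the noise takes only two values. For discrete noise its existence is necessary for convergence in total variation. It is therefore the natural hypothesis to which one would like to extend the theorem of \cite{BC}.

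In this note we find exactly when this extension is true on $\Q_p$. Call $\alpha$ \emph{resonant} if $p^{\alpha-1}>1$ is an algebraic integer whose other conjugates have modulus less than $p^{-1/2}$, and $1/(\alpha-1)$ is not an integer. For instance, $1$ and $2$ are not resonant, while $3,4,5,\dots$ are. At a non-resonant order $\alpha\ge1/2$, existence of the density of states implies convergence in total variation (Theorem \ref{positive}). The rate is better than that of \cite{BC} if the density of states is smooth enough, and H\"older continuity is enough whenever $p^\alpha$ is transcendental. At every resonant order, no finite smoothness of the density of states guarantees convergence, and infinite smoothness guarantees no rate (Theorem \ref{negative}).

Several classical ideas enter the proofs. The use of Pisot numbers to keep a Fourier transform from decaying is due to Erd\H os \cite{Erdos}. There it produces a singular measure, whereas in our counterexamples the means have smooth densities. Lemma \ref{criterion} uses the Erd\H os--Kahane counting argument \cite{PSS}. Lemma \ref{pisot} is a finite form of the theorems of Thue and Pisot, and starts from their pigeonhole and recurrence argument \cite[Chapter VIII]{Cassels}. Lemma \ref{zeros} uses Meyer's cut-and-project sets \cite{Meyer}. Lawton \cite{Lawton} showed, for refinable functions with Pisot dilation, that integrability forces the Fourier transform to vanish on a set of this kind. We go in the opposite direction and prescribe such zeros.

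\section{Preliminaries}

\paragraph{Hierarchical Laplacian.}
Fix an integer $p\ge2$ and an order $\alpha\ge1/2$, and put
\[
\beta=p^\alpha,\qquad\theta=p^{\alpha-1}=\beta/p .
\]
Let $H_k$ be the family of balls of diameter $p^k$ in $\Q_p$. Each ball of $H_k$ splits into $p$ balls of $H_{k-1}$. With $C(B)=(\beta-1)\beta^{-k}$ for $B\in H_k$, and with Haar measure on $\Q_p$,
\[
\mathcal D^\alpha u(x)=\sum_{B\ni x}C(B)\Big(u(x)-\frac1{|B|}\int_Bu\Big).
\]
To each ball $B$ corresponds the eigenvalue $\lambda(B)=\sum_{B'\supseteq B}C(B')$.

\paragraph{Random perturbations.}
A \emph{noise} is a non-degenerate symmetric probability measure $\mu$ with compact support in $(-1,1)$. Replace $C(B)$ by $C(B)(1+\varepsilon(B))$, where the $\varepsilon(B)$ are independent with law $\mu$. For $B\in H_0$ the perturbed eigenvalue is distributed as $\beta+\beta(\beta-1)Y$, where
\[
Y=\sum_{i\ge1}\beta^{-i}\varepsilon_i
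\]
and the $\varepsilon_i$ are independent with law $\mu$. The law of this eigenvalue is the integrated density of states of \cite{BGMS}. Let $\nu$ be the law of $Y$. Ignoring the affine change of variable, we say that the \emph{density of states} exists if $\nu$ has a density, and we denote that density by $f$.

\paragraph{Normal approximation.}
Let $\overline\lambda_N$ be the mean of the perturbed eigenvalues over the $p^N$ balls of $H_0$ inside a fixed $O\in H_N$. Collecting the coefficient of each $\varepsilon(B)$ gives
\[
\overline\lambda_N-\beta=(\beta-1)\beta^{-N}W_N,\qquad
W_N=Y+\sum_{j=0}^N\theta^jS_j .
\]
Here $Y$ comes from the ancestors of $O$, and $S_j$ is the sum of the $p^j$ variables $\varepsilon(B)$ with $B\in H_{N-j}$, $B\subseteq O$. These terms are independent. We write
\[
\sigma_N^2=\operatorname{Var}W_N\asymp\sum_{j=0}^N(p\theta^2)^j,\qquad
\Lambda_N=W_N/\sigma_N,\qquad
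\Delta_N=\|P_{\Lambda_N}-\mathcal N\|_{TV},
\]
where $\mathcal N$ is the standard normal law and $\|P-P'\|_{TV}=2\sup_A|P(A)-P'(A)|$. Note that $p\theta^2\ge1$. Rescaling the noise changes neither $\Lambda_N$ nor the smoothness of $f$, so in examples we allow any compact support.

If $f$ exists, then $W_N$ has a density $f_N$. If $\mu$ is discrete and $f$ does not exist, then $\nu$ is singular by the law of pure types \cite{JW}. The law of $W_N$ is then a countable mixture of translates of $\nu$, and $\Delta_N=2$ for all $N$.

For noise with a bounded density, the theorem of \cite{BC} states that $\Delta_N=O(N^{-1/2})$ if $\alpha=1/2$, and $\Delta_N=O(p^{-N\min\{3\alpha-3/2,\,1/2\}})$ if $\alpha>1/2$. Our reference rate will be
\[
r_N=\begin{cases}
N^{-2},&\alpha=1/2,\\
p^{-(4\alpha-2)N},&1/2<\alpha<3/4,\\
Np^{-N},&\alpha=3/4,\\
p^{-N},&\alpha>3/4.
\end{cases}
\]
It is the order of the fourth Lyapunov ratio: if $\Lambda_N=\sum_Bb_B\varepsilon(B)$, then
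\begin{equation}\label{lyap}
\sum_Bb_B^4\asymp\sigma_N^{-4}\sum_{j=0}^N(p\theta^4)^j\asymp r_N .
\end{equation}
Positive constants $c,C$ may depend on $p,\alpha,\mu$, but not on $N$.

\paragraph{Fourier bounds.}
We use $\hat\mu(t)=\int e^{2\pi itx}\,d\mu(x)$, which is real by symmetry. The characteristic function of $W_N$ is
\[
\Phi_N(t)=\hat\nu(t)\prod_{j=0}^N\hat\mu(\theta^jt)^{p^j},\qquad
\hat\nu(t)=\prod_{i\ge1}\hat\mu(\beta^{-i}t).
\]
All our lower bounds come from
\begin{equation}\label{lower}
\Delta_N\ge\big|\Phi_N(t)-e^{-2\pi^2\sigma_N^2t^2}\big|,\qquad t\in\R .
\end{equation}
Let $\|x\|$ be the distance from $x$ to $\Z$, and put
\[
Q_N(x)=\sum_{j=0}^Np^j\|x\theta^j\|^2 .
\]
Let $\tilde\varepsilon=\varepsilon_1-\varepsilon_2$, and fix $c_0>0$ such that $|\tilde\varepsilon|\ge c_0$ with positive probability. We have $\hat\mu(t)^2=1-2\E\sin^2(\pi t\tilde\varepsilon)\le1-8\E\|t\tilde\varepsilon\|^2$. Together with Jensen's inequality this gives
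\begin{equation}\label{jensen}
|\Phi_N(t)|\le e^{-4\E Q_N(t\tilde\varepsilon)}
\le\E\big[e^{-cQ_N(t\tilde\varepsilon)}\,\big|\,|\tilde\varepsilon|\ge c_0\big].
\end{equation}

We measure the regularity of $f$ by the non-increasing function
\[
\cE(T)=\inf\{\|f-g\|_1:\ g\in L^1,\ \operatorname{supp}\hat g\subset[-T,T]\}.
\]
Fix an even Schwartz function $\chi$ with $\mathbf 1_{[-1,1]}\le\hat\chi\le\mathbf 1_{[-2,2]}$, and let $\chi_T(x)=T\chi(Tx)$. Then
\[
\cE(2T)\le\|f-f*\chi_T\|_1\le C\cE(T).
\]
In particular $\cE(T)\to0$ as $T\to\infty$. The moments of $\chi$ of positive order vanish and $f$ has compact support, so $\cE(T)=O(T^{-s})$ if $f$ belongs to the H\"older class $C^s$, $s>0$. We also use the inequalities
\begin{equation}\label{L1}
\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2),\qquad
\|u\|_1\le3\|\hat u\|_2^{2/3}\|xu\|_1^{1/3}.
\end{equation}
The first is Cauchy--Schwarz and Plancherel. The second follows by optimizing $L$ in $\|u\|_1\le\sqrt{2L}\|u\|_2+L^{-1}\|xu\|_1$.

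\begin{lemma}\label{smoothing}
Suppose that $f$ exists. Let $T=T_N$ satisfy, for large $N$, the bounds $r_N^{-1/4}\le T\sigma_N\le e^{CN}$ and
\begin{equation}\label{nonres}
Q_N(x)\ge c\min\{\sigma_N^2x^2,N^2\}\qquad\text{for }|x|\le4T .
\end{equation}
Then $\Delta_N\le Cr_N+\|f_N-f_N*\chi_T\|_1$.
\end{lemma}

\begin{proof}
Let $q$ and $\phi$ be the densities of $\Lambda_N$ and $\mathcal N$. Put $R=T\sigma_N$ and $R_0=c_1r_N^{-1/4}$, with $c_1\le1$ small. It suffices to bound by $Cr_N$ the $L^1$ norm of each term on the right of
\[
q*\chi_R-\phi=(\phi*\chi_{R_0}-\phi)+(q-\phi)*\chi_{R_0}+q*(\chi_R-\chi_{R_0}).
\]
The first has norm $O(R_0^{-4})$ by Taylor's formula.

By \eqref{lyap}, $|b_Bs|\le Cc_1$ for $|s|\le2R_0$. Expanding the even function $\log\hat\mu$ at $0$, we get $\hat q=\hat\phi e^h$ on this interval, with $|h(s)|\le Cr_Ns^4\le C$ and $|h'(s)|\le Cr_N|s|^3$. Hence the Fourier transform of the second term and its derivative are at most $Cr_N(1+|s|^5)e^{-2\pi^2s^2}$. The first inequality in \eqref{L1} applies.

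Call the third term $u$. Its Fourier transform is supported in $R_0\le|s|\le2R$, where $|\hat q(s)|\le e^{-c\min\{s^2,N^2\}}$ by \eqref{jensen} and \eqref{nonres}. Thus
\[
\|\hat u\|_2^2\le Ce^{-cR_0^2}+CRe^{-cN^2}\le Cr_N^3 .
\]
Since $\|xu\|_1\le C$, the second inequality in \eqref{L1} finishes the proof.
\end{proof}

In the next two proofs we write $x\theta^j=k_j+e_j$, with $k_j\in\Z$ and $-1/2\le e_j<1/2$. Then
\begin{equation}\label{step}
k_{j+1}-\theta k_j=\theta e_j-e_{j+1}.
\end{equation}

\begin{lemma}\label{criterion}
Suppose that $\theta>1$ and that $f$ exists. Then $\Delta_N\to0$ if and only if $\Phi_N(t)\to0$ for every $t\ne0$. This condition holds whenever $\mu$ has no atoms.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{lower}. For sufficiency fix $T>0$. We first show that
\begin{equation}\label{mass}
\sigma_N\int_{|t|\le2T}|\Phi_N(t)|\,dt\le C_T .
\end{equation}
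Call $j$ \emph{irregular} for $x$ if $|k_{j+1}-\theta k_j|\ge1/2$. Given $k_j$, there is at most one regular choice of $k_{j+1}$, and by \eqref{step} there are at most $\theta+2$ irregular ones. At an irregular index, $\max(|e_j|,|e_{j+1}|)\ge1/(2+2\theta)$. Therefore
\[
Q_N(x)\ge c\sum_{j<N\text{ irregular}}p^j+\tfrac12p^N(x\theta^N-k_N)^2 .
\]
Summing over the sequences $(k_0,\dots,k_N)$, we obtain
\[
\int_{|x|\le4T}e^{-cQ_N(x)}dx\le C_T\,p^{-N/2}\theta^{-N}\prod_{j\ge0}\big(1+(\theta+2)e^{-c'p^j}\big).
\]
The product converges and $\sigma_N\asymp p^{N/2}\theta^N$, so \eqref{jensen} gives \eqref{mass}.

Choose $t_0>0$ with $|\hat\mu(t)|\le e^{-ct^2}$ for $|t|\le t_0$. Fix a positive integer $M$ and let $N\ge M$. For $M/\sigma_N\le|t|\le t_0\theta^{-M}$, let $j\in[M,N]$ be the largest index with $|t|\theta^j\le t_0$. Treating $j=N$ and $j<N$ separately, we get
\[
|\Phi_N(t)|\le e^{-cp^j\theta^{2j}t^2}\le\max\{e^{-c'M^2},e^{-c'p^M}\}.
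\]
On $t_0\theta^{-M}\le|t|\le2T$ the functions $|\Phi_N|$ decrease to $0$, and do so uniformly by Dini's theorem. By \eqref{mass},
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\int_{M\le|s|\le2T\sigma_N}|\Phi_N(s/\sigma_N)|^2ds=0 .
\]
On $|s|\le M$ we have $\Phi_N(s/\sigma_N)\to\hat\phi(s)$ uniformly, by \eqref{lyap} and Lyapunov's theorem. So $q*\chi_{T\sigma_N}-\phi$ tends to $0$ in $L^2$, and by \eqref{L1} also in $L^1$. Hence $\limsup\Delta_N\le C\cE(T)$, and we let $T\to\infty$.

Finally, suppose that $\Phi_N(t)\not\to0$ for some $t\ne0$. By \eqref{jensen}, almost surely $x=t\tilde\varepsilon$ has only finitely many irregular indices. There are only countably many such $x$, because $x=\lim k_j\theta^{-j}$. So $\tilde\varepsilon$ has atoms, and hence so does $\mu$.
\end{proof}

\paragraph{Pisot numbers.}
Let $\mathcal P_p$ be the set of real algebraic integers $\ge1$ whose other conjugates have modulus less than $p^{-1/2}$. It contains all positive integers. Thus $\alpha$ is resonant if and only if
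\[
\theta\in\mathcal P_p,\qquad\theta\ne1,\qquad p\notin\{\theta,\theta^2,\theta^3,\dots\}.
\]

When $\theta$ is algebraic of degree $d$, we write $F=\Q(\theta)\subset\R$ and
\[
\Gamma=\Z+\Z\theta+\dots+\Z\theta^{d-1},\qquad
\Gamma'=\{\xi\in F:\ \Tr(\xi\Gamma)\subset\Z\}.
\]
Let $|\xi|_*=\max_\tau|\tau\xi|$, where $\tau$ runs over the non-identical embeddings of $F$ in $\mathbb C$, and let $|\xi|_*=0$ if $d=1$. The map $\xi\mapsto(\Tr(\xi\theta^i))_{0\le i<d}$ is a bijection from $\Gamma'$ onto $\Z^d$. Inverting a Vandermonde matrix gives
\begin{equation}\label{vander}
|y-\xi|+|\xi|_*\le C\max_{0\le i<d}|y\theta^i-\Tr(\xi\theta^i)|,\qquad y\in\R,\ \xi\in F .
\end{equation}
For some integer $q_0\ge1$, the set $q_0\Gamma'$ consists of algebraic integers. So the norms of the nonzero elements of $\Gamma'$ are bounded away from $0$.

\begin{lemma}\label{pisot}
Suppose that for infinitely many $N$ there is a real number $x=x_N$ with
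\begin{equation}\label{res}
Q_N(x)\le N^2,\qquad|x|\theta^{J}\ge1/2,\qquad\text{where }J=\lceil N/2\rceil .
\end{equation}
If $\log^+|x_N|=O(N)$, then $\theta$ is algebraic. If $\log^+|x_N|=o(N)$, then $\theta\in\mathcal P_p$.
\end{lemma}

\begin{proof}
Take $N$ large. For $j\le N$ we have $|e_j|\le Np^{-j/2}$ and $|k_j|\le e^{AN}$, with $A$ fixed. For a polynomial $P=\sum a_iX^i$ put $\ell_j(P)=\sum a_ik_{j+i}$. By \eqref{step},
\[
|\ell_{j+1}(P)-\theta\ell_j(P)|\le(1+\theta)Np^{-N/4}\sum|a_i|,\qquad J\le j<N-\deg P .
\]
If $P\in\Z[X]$, $\sum|a_i|\le p^{N/8}$ and $\ell_J(P)=0$, it follows by induction that
\begin{equation}\label{propagate}
\ell_J(X^iP)=0\qquad\text{for }0\le i\le N-J-\deg P .
\end{equation}

Whenever $(H+1)^D>2DHe^{AN}+1$, the pigeonhole principle gives a nonzero $P\in\Z[X]$ of degree less than $D$, with coefficients bounded by $H$, such that $\ell_J(P)=0$. We use this twice. Taking $H=\lfloor p^{N/10}\rfloor$ and a large constant $D$ gives $P_1$, of bounded degree. Taking $D=\lfloor N/4\rfloor$ and a large constant $H$ gives $P_2$, with bounded coefficients. Both satisfy \eqref{propagate}.

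Let $P_0$ be their greatest common divisor, normalized to be primitive in $\Z[X]$. We can write $P_0=U_1P_1+U_2P_2$ over $\Q$, with $\deg U_iP_i\le\deg P_1+\deg P_2\le N-J$. So $\ell_J(P_0)=0$. The degree of $P_0$ is bounded because $P_0$ divides $P_1$. Its roots and its leading coefficient are bounded because it divides $P_2$ in $\Z[X]$. Hence $P_0$ lies in a finite set independent of $N$. Now $\ell_J(P_0)=0$ gives $|x\theta^JP_0(\theta)|\le CNp^{-N/4}$, so $P_0(\theta)=0$ for large $N$. This proves the first assertion.

Assume now that $\log^+|x_N|=o(N)$. Let $P\in\Z[X]$ be the minimal polynomial of $\theta$, and let $j_0=\lceil3\log_pN\rceil$. For $j_0\le j\le N-d$ the integer $\ell_j(P)$ is $O(N^{-1/2})$, hence zero. Choose $\xi\in\Gamma'$ with $\Tr(\xi\theta^i)=k_{j_0+i}$ for $0\le i<d$. Both sides obey the same recurrence, so equality persists for $i\le N-j_0$. Since $k_J\ne0$, we have $\xi\ne0$. With $n=N-j_0-d+1$ we also have $\xi\theta^n\in\Gamma'$, and \eqref{vander} gives
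\[
|\xi|\le e^{o(N)},\qquad|\xi|_*\le C,\qquad|\xi\theta^n|_*\le CNp^{-N/2}.
\]
The norm of $\xi$ is bounded away from $0$, so $|\tau\xi|\ge e^{-o(N)}$ for each $\tau$. Letting $N\to\infty$ yields $|\tau\theta|\le p^{-1/2}$.

If $\theta$ had negative order at a prime ideal $\mathfrak p$, then $\mathfrak p^n$ would divide $q_0\xi$. The norm of $q_0\xi$ would be at least $2^n$ in modulus, whereas it is at most $e^{o(N)}$. So $\theta$ is an algebraic integer. Then $|\tau\theta|^2$ is one too, and cannot equal $1/p$. Finally $\theta\ge1$, since its norm is a nonzero integer.
\end{proof}

\paragraph{Noises with prescribed zeros.}
For $G\subset\R$ define the \emph{exit set} $G^{\rm ex}=\beta^{-1}G\setminus G$. The next lemma shows that $\hat\nu$ can decay even if $\hat\mu$ keeps returning close to $1$.

\begin{lemma}\label{decay}
Let $0$ be an isolated point of $G\subset\R$. Suppose that $\hat\mu=0$ on $G^{\rm ex}$, and that
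\begin{equation}\label{away}
\kappa_\delta:=\sup\{|\hat\mu(t)|:\ \operatorname{dist}(t,G)\ge\delta\}<1\qquad\text{for every }\delta>0 .
\end{equation}
Then $|\hat\nu(t)|\le C|t|^{-s}$ for some $s>0$.
\end{lemma}

\begin{proof}
Let $L$ be the Lipschitz constant of $\hat\mu$. Put $\delta=1/(L\beta)$ and $\kappa=\max\{\kappa_\delta,1/\beta\}<1$. We claim that for every $|u|\ge\delta$ there is $l\ge0$ with $|\hat\mu(u\beta^{-l})|\le\kappa^{l+1}$.

If $\operatorname{dist}(u,G)\ge\delta$, take $l=0$. Otherwise $|u-\xi|<\delta$ for some $\xi\in G\setminus\{0\}$. As $0$ is isolated, there is a least $l\ge1$ with $\xi\beta^{-l}\notin G$. Then $\xi\beta^{-l}\in G^{\rm ex}$, so $|\hat\mu(u\beta^{-l})|\le L\delta\beta^{-l}\le\kappa^{l+1}$.

Apply the claim to $u=t/\beta$, then to $u\beta^{-l-1}$, and continue until the argument has modulus less than $\delta$. If the last argument is $t\beta^{-n-1}$, we have found distinct factors of $\hat\nu(t)$ whose product is at most $\kappa^n$ in modulus. Since $\beta^{n+1}>|t|/\delta$, the lemma follows.
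\end{proof}

Let $\theta$ be algebraic. Call a subset of $F$ \emph{thin} if it lies in $\{\xi\in n^{-1}\Gamma':|\xi|_*\le n\}$ for some integer $n\ge1$. Thinness is preserved by finite unions, sums, and multiplication by elements of $F$. Thin sets are uniformly discrete in $\R$, by the lower bound on norms applied to differences. An example is
\[
M_\eta=\{\xi\in\Gamma':\ |\xi|_*\le\eta\},\qquad\eta>0 .
\]
Call a symmetric probability measure \emph{admissible} if it is carried by a subset of $\Gamma$ which is bounded in $\R$, and $|\gamma|_*^2$ is integrable with respect to it. Convolutions and finite mixtures of admissible measures are admissible.

\begin{lemma}\label{zeros}
Let $Z$ be a symmetric thin set and let $t\in F$. Suppose that for some $\eta>0$ the set $Z$ meets neither $M_\eta$ nor $t+M_\eta$. Then there is an admissible measure whose Fourier transform vanishes on $Z$ and does not vanish at $t$.
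\end{lemma}

\begin{proof}
Put $\Sigma=(Z\cup\{0,\pm t\})+\{0,\pm t\}$ and $S=\Sigma+M_\eta$. The set $S$ is symmetric and thin. Take an even probability density $h_0\in C_c^\infty(\R)$. Since $S$ is uniformly discrete, the matrix $A=(\hat h_0(R(s-s')))_{s,s'\in S}$ tends to the identity in operator norm on $\ell^1(S)$ as $R\to\infty$. Fix $R$ so large that $(a_s)=A^{-1}\mathbf 1_{\{0\}}$ is within distance $1/2$ of $\mathbf 1_{\{0\}}$ in $\ell^1(S)$. This sequence is real and even. Hence
\[
h(x)=R^{-1}h_0(x/R)\sum_{s\in S}a_se^{-2\pi isx}
\]
is even, non-negative and compactly supported, with $\hat h(0)=1$ and $\hat h=0$ on $S\setminus\{0\}$.

The Minkowski embedding $\gamma\mapsto(\gamma,\gamma^*)$ sends $F$ into $\R\times V$, where $\dim V=d-1$ and $|\cdot|_*$ is a norm on $V$. The images of $\Gamma$ and $\Gamma'$ are dual lattices for the pairing $\Tr(\gamma\xi)=\gamma\xi+\langle\gamma^*,\xi^*\rangle$. Choose an even Schwartz function $g\ge0$ on $V$ whose Fourier transform for this pairing is non-negative, equals $1$ at $0$, and is supported in $|\cdot|_*\le\eta$. For instance, let $\hat g$ be the normalized convolution square of an even bump. If $d=1$, take $g=1$.

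Let $\mu_1=v\sum_{\gamma\in\Gamma}h(\gamma)g(\gamma^*)\delta_\gamma$, where $v$ is the covolume of $\Gamma$. Poisson summation, applied to each term of the series for $h$, gives
\[
\hat\mu_1(u)=\sum_{\xi\in M_\eta}\hat h(u+\xi)\,\hat g(\xi^*).
\]
The interchange of sums is justified because $(a_s)\in\ell^1$ and $M_\eta$ is uniformly discrete. For $u\in\Sigma$ only $\xi=-u$ can contribute. So $\hat\mu_1=w$ on $\Sigma$, where $w(u)=\mathbf 1_{M_\eta}(u)\hat g(u^*)\ge0$.

On $Z\cup\{0,t\}$ the positive measure $(1+\cos2\pi tx)\,d\mu_1(x)$ therefore has Fourier transform
\[
w(u)+\tfrac12w(u+t)+\tfrac12w(u-t).
\]
This is $0$ on $Z$, and at least $1/2$ at $0$ and at $t$. After normalization the measure is admissible, since $g$ decays rapidly.
\end{proof}

\section{Central limit theorem}

We first treat the orders at which the density of states controls the convergence.

\begin{theorem}\label{positive}
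Let $\alpha\ge1/2$ be non-resonant. There is $a=a(p,\alpha)>0$ such that, for every noise for which the density of states exists,
\begin{equation}\label{main}
\Delta_N\le C\big(r_N+\cE(e^{aN})\big),\qquad N\ge1 .
\end{equation}
In particular $\Delta_N\to0$, and $\Delta_N=O(r_N)$ if $f\in C^s$ with $s\ge a^{-1}\log p$.

If $p^\alpha$ is transcendental, then \eqref{main} holds for every $a>0$, with $C$ depending on $a$. In that case $\Delta_N=O(r_N)$ as soon as $\cE(T)=O(T^{-s})$ for some $s>0$.
\end{theorem}

\begin{proof}
The consequences of \eqref{main} follow from $r_N\ge cp^{-N}$. It is enough to prove \eqref{main} for large $N$. There are three kinds of non-resonant order.

\medskip\noindent\textbf{The case $\theta\notin\mathcal P_p$.}
There is $a>0$ such that, for large $N$, no $x$ with $|x|\le e^{2aN}$ satisfies \eqref{res}. Otherwise a diagonal sequence would contradict the second assertion of Lemma \ref{pisot}. If $p^\alpha$ is transcendental, then so is $\theta$, and by the first assertion every $a>0$ has this property.

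Put $T=e^{aN}$, and let $|x|\le4T$ and $Q_N(x)\le N^2$. Then $|x|\theta^J<1/2$, so $k_J=0$. As $|e_j|\le Np^{-N/4}$ for $J\le j\le N$, equation \eqref{step} forces $k_j=0$ for all these $j$. Hence
\[
Q_N(x)\ge x^2\sum_{j=J}^N(p\theta^2)^j\ge c\sigma_N^2x^2,
\]
which proves \eqref{nonres}. By \eqref{lyap}, $\sigma_N\ge cr_N^{-1/4}$, so Lemma \ref{smoothing} applies. Since $Y$ is an independent summand of $W_N$,
\[
\|f_N-f_N*\chi_T\|_1\le\|f-f*\chi_T\|_1\le C\cE(T).
\]

\medskip\noindent\textbf{The case $p=\theta^k$.}
Now $\beta=\theta^{k+1}$. Let $n=\lfloor N/(k+1)\rfloor$. Add to $Y$ one summand of $\theta^{(k+1)i}S_{(k+1)i}$ for each $0\le i<n$. The result is an independent summand of $W_N$ distributed as $\beta^nY$. With $T=\beta^{-n/2}\asymp\theta^{-N/2}$ it follows that
\[
\|f_N-f_N*\chi_T\|_1\le C\cE(\beta^nT)\le C\cE(\theta^{N/3}).
\]
For $|x|\le4T$, the largest $j\le N$ with $|x|\theta^j\le1/2$ is at least $N/2-C$. If $j=N$, then $Q_N(x)\ge c\sigma_N^2x^2$. Otherwise $Q_N(x)\ge p^j/(4\theta^2)\ge N^2$. Also $T\sigma_N\ge p^{N/4}=r_N^{-1/4}$. Lemma \ref{smoothing} gives \eqref{main}.

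\medskip\noindent\textbf{The case $\theta=1$.}
Here $\beta=p$, $r_N=p^{-N}$ and $\sigma_N\asymp p^{N/2}$. Condition \eqref{nonres} is immediate for $T=1/8$, so it remains to estimate $\|f_N-f_N*\chi_T\|_1$. Put $n=\lfloor N/4\rfloor$ and
\[
\Pi(t)=\prod_{i=0}^{n-1}\hat\mu(p^it)^2 .
\]
This is the characteristic function of a random variable bounded by $2p^n$. Define $g\in L^1$ by $\hat g=\Phi_N(1-\Pi)^4$.

We have $\hat\nu(t)\Pi(t)=\hat\nu(p^nt)\prod_{i<n}\hat\mu(p^it)$, and the polynomial $1-(1-\Pi)^4$ is divisible by $\Pi$. So $f_N-g$ is the convolution of the density of $p^nY$ with a signed measure of norm at most $15$. Therefore
\begin{equation}\label{part1}
\|(f_N-g)-(f_N-g)*\chi_T\|_1\le C\cE(p^n/8).
\end{equation}

The inequality $|\sin mx|\le m|\sin x|$ gives $1-\hat\mu(mt)^2\le m^2(1-\hat\mu(t)^2)$ for positive integers $m$. Hence $1-\Pi\le p^{2n}(1-\hat\mu^2)$, and
\[
|\hat g|\le p^{8n}|\hat\mu|^{p^N}(1-\hat\mu^2)^4\le Cp^{8n-4N}\le Cp^{-2N}.
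\]
The function $u=g*\chi_{p^n}$ thus satisfies $\|\hat u\|_2\le Cp^{-15N/8}$ and $\|xu\|_1\le Cp^{N/2}$. By \eqref{L1}, $\|u\|_1\le Cp^{-13N/12}$. Moreover, $g$ is the convolution of $f$ with a signed measure of norm at most $16$, so $\|g-u\|_1\le C\cE(p^n)$. We conclude that $\|g\|_1\le C(r_N+\cE(p^n))$. With \eqref{part1}, this proves \eqref{main} for $a=\frac15\log p$.
\end{proof}

\begin{remark}
The term $r_N$ is the usual fourth-cumulant correction for symmetric summands (compare \cite{Petrov}), and it cannot be reduced. If $\mu$ has fourth cumulant $\kappa_4\ne0$, then
\[
\log\Phi_N(1/\sigma_N)=-2\pi^2+\frac{(2\pi)^4\kappa_4}{24}\sum_Bb_B^4+o(r_N),
\]
and \eqref{lower} gives $\Delta_N\ge cr_N$ for large $N$. For such a noise, if $p^\alpha$ is transcendental and the density of states is H\"older continuous, then $\Delta_N\asymp r_N$. We do not determine the best value of $a$ when $p^\alpha$ is algebraic.
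\end{remark}

\section{Resonant orders}

The following theorem shows that no further order can be admitted in Theorem \ref{positive}.

\begin{theorem}\label{negative}
Let $\alpha$ be resonant.
\begin{enumerate}
\item For every integer $m\ge0$ there is a discrete noise with density of states of class $C^m$ such that $\liminf_{N\to\infty}\Delta_N>0$. If $p^{\alpha-1}$ is an integer, the noise can be taken finitely supported.
\item For every positive sequence $\delta_N\to0$ there is a noise without atoms, with density of states of class $C^\infty$, such that $\Delta_N\to0$ but $\Delta_N\ge\delta_N$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\hat\nu$ samples $\hat\mu$ along geometric progressions of ratio $\beta$, while the other factors of $\Phi_N$ sample it along progressions of ratio $\theta$. We place enough zeros of $\hat\mu$ to make $\hat\nu$ decay, in such a way that one progression of ratio $\theta$ misses them all.

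\medskip\noindent\textbf{Step 1: the set of zeros.}
We find a symmetric thin set $G\supset\{\xi\in\Gamma':|\xi|_*<1\}$ and a nonzero $\xi_0\in\Gamma'$ with the following property. Let
\[
\mathcal O=\{\xi_0\theta^j:\ j\in\Z\}\cup\{0\}.
\]
For each $t\in\mathcal O$ and all sufficiently small $\eta>0$,
\begin{equation}\label{alt}
t+M_\eta\subset G\qquad\text{or}\qquad\beta(t+M_\eta)\cap G=\emptyset .
\end{equation}
Either alternative implies that $t+M_\eta$ misses $G^{\rm ex}$. For $t=0$ the first alternative is automatic.

Suppose first that $d\ge2$. Take $G=\{\xi\in\Gamma':|\xi|_*<1\}$. Since $0<|\theta^n|_*\to0$, some integer multiple $\xi_0$ of some $\theta^n$ satisfies $1/p<|\xi_0|_*<1$. It lies in $\Gamma=\Z[\theta]\subset\Gamma'$. Let $t=\xi_0\theta^j$. If $j\ge0$, then $t\in\Gamma'$ and $|t|_*<1$, and the first alternative holds. If $j<0$, then
\[
|\beta t|_*=p\,|\xi_0\theta^{j+1}|_*\ge p\,|\xi_0|_*>1,
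\]
and the second alternative holds.

Suppose next that $d=1$. Then $\theta\ge2$ and $\beta$ are integers, and $\Gamma'=M_\eta=\Z$. Choose $k$ with $\theta^{k+1}>2\beta$, and take
\[
\xi_0=1,\qquad G=\{0,\pm\theta^{-1},\dots,\pm\theta^{-k}\}+\Z .
\]
For $t=\theta^j$ with $j\ge-k$ the first alternative holds. For $j<-k$ we have $0<\beta t<1/2$. Every point of $G$ in $(0,1/2)$ is a power of $\theta$. The number $\beta t=p\theta^{j+1}$ is not, because $p$ is not a power of $\theta$. So $\beta t\notin G$, and the second alternative follows by periodicity.

\medskip\noindent\textbf{Step 2: the basic noise.}
For $j\ge0$ and $\gamma\in\Gamma$ the trace of $\xi_0\theta^j\gamma$ is an integer, so $\|\xi_0\theta^j\gamma\|\le C|\theta^j|_*|\gamma|_*$. Since $p|\theta|_*^2<1$, every admissible $\mu$ satisfies
\begin{equation}\label{summable}
\sum_{j\ge0}p^j\big(1-\hat\mu(\xi_0\theta^j)\big)<\infty .
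\end{equation}
Also $\hat\mu(\xi_0\theta^j)\to1$ as $j\to-\infty$. Hence the Fourier transform of an admissible measure has only finitely many zeros in $\mathcal O$.

By \eqref{alt} and Lemma \ref{zeros}, for each $t\in\mathcal O$ there is an admissible $\mu_{(t)}$ whose Fourier transform vanishes on $G^{\rm ex}$ but not at $t$. Let $\mathcal O_0$ be the finite set consisting of $0$ and the zeros of $\hat\mu_{(0)}$ in $\mathcal O$. Define an admissible noise $\mu_0$ by
\[
\hat\mu_0(u)=\Big(\frac23+\frac1{3d}\sum_{i=0}^{d-1}\cos2\pi\theta^iu\Big)\cdot
\frac1{|\mathcal O_0|}\sum_{t\in\mathcal O_0}\hat\mu_{(t)}(u)^2 .
\]
Then $\hat\mu_0\ge0$ on $\R$, $\hat\mu_0=0$ on $G^{\rm ex}$, and $\hat\mu_0>0$ on $\mathcal O$. Write $\nu_0$, $\Phi_N^0$, $\sigma_N^0$ for the objects associated with $\mu_0$.

If $\hat\mu_0(u)$ is close to $1$, then $\|u\theta^i\|$ is small for all $i<d$. By \eqref{vander}, $u$ is then close to some $\xi\in\Gamma'$ with $|\xi|_*<1$, and such a $\xi$ lies in $G$. This verifies \eqref{away}. Lemma \ref{decay} gives $s>0$ with
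\begin{equation}\label{power}
|\hat\nu_0(t)|\le C|t|^{-s}.
\end{equation}

On the other hand, fix $n_1\ge0$ such that $\hat\nu_0(\xi_0\theta^{-n})>0$ for all $n\ge n_1$. By \eqref{summable} and the positivity of $\hat\mu_0$ on $\mathcal O$,
\begin{equation}\label{limit}
\Phi_N^0(\xi_0\theta^{-n})\downarrow A_n>0\qquad\text{as }N\to\infty,\text{ for each }n\ge n_1 .
\end{equation}

\medskip\noindent\textbf{Step 3: failure of convergence.}
Take $\mu=\mu_0^{*l}$ with $ls>m+1$. Then $\hat\nu=\hat\nu_0^{\,l}$, so $f\in C^m$ by \eqref{power}. Also $\Phi_N=(\Phi_N^0)^l$ and $\sigma_N\to\infty$. By \eqref{lower} and \eqref{limit}, $\liminf\Delta_N\ge A_{n_1}^l>0$. The noise is carried by a bounded subset of $\Gamma$, which is finite when $d=1$. This proves the first assertion.

\medskip\noindent\textbf{Step 4: slow convergence.}
For integers $n_1<n_2<\cdots$, let $\mu$ be the law of $\sum_{l\ge1}\theta^{-n_l}\zeta_l$, where the $\zeta_l$ are independent with law $\mu_0$. It is symmetric and compactly supported, and
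\[
\hat\nu(t)=\prod_l\hat\nu_0(t\theta^{-n_l}),\qquad
\Phi_N(t)=\prod_l\Phi_N^0(t\theta^{-n_l}).
\]
By \eqref{power}, $\hat\nu$ decays faster than every power, so $f\in C^\infty$. L\'evy's theorem \cite{Levy} states that a convergent series of independent variables has no atoms if the product of the masses of their largest atoms is zero. So $\mu$ has no atoms, and $\Delta_N\to0$ by Lemma \ref{criterion}.

It remains to choose the $n_l$. Whatever the choice, $\sigma_N\ge\theta^{-n_1}\sigma_N^0$. Put
\[
\delta_N'=\delta_N+\exp\big(-2\pi^2(\theta^{-n_1}\sigma_N^0\xi_0)^2\big),
\]
so that $\delta_N'\to0$. Let $N_0=0$. Given $n_1,\dots,n_l$, first choose $N_l>N_{l-1}$ and then $n_{l+1}>n_l$ so that
\[
\delta_{N_l}'\le\tfrac12A_{n_1}\cdots A_{n_l},\qquad
\prod_{n\ge n_{l+1}}\Phi_{N_l}^0(\xi_0\theta^{-n})\ge\tfrac12 .
\]
The second choice is possible because $1-\Phi_{N_l}^0(t)=O(t^2)$ for fixed $N_l$. All factors lie in $[0,1]$, so $\Phi_{N_l}(\xi_0)\ge\frac12A_{n_1}\cdots A_{n_l}\ge\delta_{N_l}'$. By \eqref{lower}, $\Delta_{N_l}\ge\delta_{N_l}$ for every $l$.
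\end{proof}

\begin{remark}
By Pinsker's inequality, the lower bounds in Theorem \ref{negative} carry over to relative entropy. So the entropy bounds of \cite{BC} also fail at every resonant order if only smoothness of the density of states is assumed.
\end{remark}

\section{Two examples}

\paragraph{Bernoulli noise.}
Let $\varepsilon=\pm1$ with equal probabilities. Then $\nu$ is the Bernoulli convolution with ratio $p^{-\alpha}$. It can be absolutely continuous only if $\beta\le2$, and then $\theta\le1$ and $\alpha$ is non-resonant. Thus for every $p\ge2$ and $\alpha\ge1/2$, we have $\Delta_N\to0$ if this Bernoulli convolution is absolutely continuous, and $\Delta_N=2$ for all $N$ otherwise.

For $p=2$ and $\alpha=1$ the law $\nu$ is uniform on $[-1,1]$, so $\cE(T)=O(1/T)$. With $n=2^{N+1}-1$,
\[
\Phi_N(t)=\frac{\sin2\pi t}{2\pi t}\,(\cos2\pi t)^n .
\]
Taking $t=1+n^{-1/2}$ in \eqref{lower} gives $\Delta_N\ge c\,2^{-N/2}$ for large $N$, whereas $r_N=2^{-N}$. So transcendence cannot be replaced by non-resonance in the second part of Theorem \ref{positive}.

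\paragraph{The golden ratio.}
At one irrational order there is a counterexample with only four values.

\begin{theorem}
Let $p=2$ and $2^\alpha=1+\sqrt5$, and let the noise be uniform on $\{\pm1,\pm3\}$. Then the density of states exists and is bounded, but $\liminf_{N\to\infty}\Delta_N>0$.
\end{theorem}

\begin{proof}
For the density we follow Garsia's separation argument \cite{Garsia}. Two different digit strings give values of $Y_n=\sum_{i\le n}\beta^{-i}\varepsilon_i$ that differ by $2\beta^{-n}P(\beta)$, where $P\ne0$ has degree less than $n$ and integer coefficients in $[-3,3]$. The minimal polynomial of $\beta$ is $X^2-2X-4$. It does not divide $P$, since the lowest nonzero coefficient of $P$ is not divisible by $4$. Hence $|P(\beta)P(-4/\beta)|\ge1$. As $4/\beta>1$, we have $|P(-4/\beta)|\le C(4/\beta)^n$. So the $4^n$ equally likely values of $Y_n$ are $c4^{-n}$-separated. Thus $\mathbb P(Y_n\in I)\le C|I|+4^{-n}$ for every interval $I$, and $\nu$ has a bounded density.

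Here $\theta=(1+\sqrt5)/2$ and $\hat\mu(t)=\cos2\pi t\cos4\pi t$. The zeros of $\hat\mu$ are rational and $\hat\mu(1)=1$. The numbers $\theta^j$ and $\beta^{-j}$ are irrational for $j\ge1$, so no factor of $\Phi_N(1)$ vanishes. Moreover $\|\theta^j\|\le\theta^{-j}$ and $\theta^2>2$, which gives $\sum_j2^j(1-\hat\mu(\theta^j))<\infty$. Hence $|\Phi_N(1)|$ has a positive limit, and \eqref{lower} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBP} A.~Bendikov, A.~Braverman and J.~Pike, Poisson statistics of eigenvalues in the hierarchical Dyson model, \emph{Theory Probab. Appl.} 63 (2018), no.~1.

\bibitem{BC} A.~Bendikov and W.~Cygan, On the rate of convergence in the central limit theorem for hierarchical Laplacian, arXiv preprint, February 2017.

\bibitem{BGMS} A.~Bendikov, A.~Grigor'yan, S.~Molchanov and G.~Samorodnitsky, On a class of random perturbations of the hierarchical Laplacian, \emph{Izv. Math.} 79 (2015), 859--893.

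\bibitem{BCG} S.~Bobkov, G.~Chistyakov and F.~G\"otze, Berry--Esseen bounds in the entropic central limit theorem, \emph{Probab. Theory Related Fields} 159 (2014), 435--478.

\bibitem{Cassels} J.~W.~S.~Cassels, \emph{An Introduction to Diophantine Approximation}, Cambridge University Press, 1957.

\bibitem{Erdos} P.~Erd\H os, On a family of symmetric Bernoulli convolutions, \emph{Amer. J. Math.} 61 (1939), 974--976.

\bibitem{Garsia} A.~Garsia, Arithmetic properties of Bernoulli convolutions, \emph{Trans. Amer. Math. Soc.} 102 (1962), 409--432.

\bibitem{JW} B.~Jessen and A.~Wintner, Distribution functions and the Riemann zeta function, \emph{Trans. Amer. Math. Soc.} 38 (1935), 48--88.

\bibitem{Lawton} W.~Lawton, Refinable functions with PV dilations, arXiv:1605.06195.

\bibitem{Levy} P.~L\'evy, Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes, \emph{Studia Math.} 3 (1931), 119--155.

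\bibitem{Meyer} Y.~Meyer, \emph{Algebraic Numbers and Harmonic Analysis}, North-Holland, 1972.

\bibitem{PSS} Y.~Peres, W.~Schlag and B.~Solomyak, Sixty years of Bernoulli convolutions, in \emph{Fractal Geometry and Stochastics II}, Birkh\"auser, 2000, 39--65.

\bibitem{Petrov} V.~V.~Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\end{thebibliography}

\end{document}
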